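# An inertial viscosity type algorithm for split null fixed point problems that adapts to unknown conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider consistent split null fixed point problems in real Hilbert spaces and the solution selected by a contraction. We give an inertial viscosity type algorithm that converges strongly to this solution and needs no problem constant other than the contraction constant. Every such problem has condition numbers $A_k$ with $2^{-k}A_k\to0$, and the algorithm reaches error $O(2^{-K}A_K)$ after $O(A_1^2+\dots+A_K^2)$ operator evaluations. No error bound is assumed, and the constants depend only on the contraction constant. For every admissible growth of the $A_k$, this is worst-case optimal among deterministic methods in high dimension, up to constant factors in the error and the number of evaluations. Under a Hölder error bound of exponent $\gamma\le1$ and growth of order $s\in[1,2]$, the error is $O(n^{-\gamma/(2(s-\gamma))})$ if $s>\gamma$, which is optimal in the same sense. If $s=\gamma=1$, convergence is linear.

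**Keywords:** split null fixed point; viscosity approximation; strong convergence; error bound; oracle complexity

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C60

## 1. Introduction and preliminaries

For a contraction, the Picard iteration supplies both a fixed point and an estimate of the error. For nonexpansive mappings, strong convergence can be restored by a viscosity term, but the estimate is lost. In this study, we recover an estimate for the split null fixed point problem (SNFPP) and show that its order cannot be improved in the worst case.

Throughout, $\mathcal Z_1\ne\{0\}$ and $\mathcal Z_2$ are real Hilbert spaces, and $L:\mathcal Z_1\to\mathcal Z_2$ is bounded and linear. For $i=1,2$, the mapping $P_i$ is maximal monotone on $\mathcal Z_i$, with resolvent $J_i=(I+\chi_iP_i)^{-1}$, $\chi_i>0$. Given $S:\mathcal Z_1\to\mathcal Z_1$, the SNFPP is:
$$\text{find } x\in\mathcal Z_1\quad\text{with}\quad Sx=x,\qquad 0\in P_1x,\qquad 0\in P_2Lx.\tag{1.1}$$
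Its solution set is denoted by $\Pi$. A nonexpansive self mapping of a closed convex set $\mathcal Y_1$ is covered by composing it with the metric projection $P_{\mathcal Y_1}$.

A mapping $T$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x$ and all fixed points $p$. We say that $I-T$ is *demiclosed at zero* if $x_i\rightharpoonup x$ and $x_i-Tx_i\to0$ imply $Tx=x$.

**Lemma 1.1.** [1] *The following hold.*

1. *$J_i$ and $I-J_i$ are firmly nonexpansive, and the fixed points of $J_i$ are the zeros of $P_i$.*
2. *If $T$ is nonexpansive, then $I-T$ is demiclosed at zero.*
3. *The fixed point set of a quasi-nonexpansive mapping is closed and convex.*
4. *If $\mathcal Y$ is nonempty, closed and convex, then $p=P_{\mathcal Y}x$ if and only if $p\in\mathcal Y$ and $\langle x-p,y-p\rangle\le0$ for all $y\in\mathcal Y$.*

If $\Pi\neq\emptyset$ and $\phi$ is a contraction, then $P_\Pi\circ\phi$ has a unique fixed point $g'$. With $v=\phi(g')-g'$, we have
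$$\langle v,y-g'\rangle\le0\qquad(y\in\Pi).\tag{1.2}$$
We write $G(x)=L^*(I-J_2)Lx$, $H(x)=(I-J_1)x$ and
$$\operatorname{res}(x)=\max\{\|x-Sx\|,\ \|H(x)\|,\ \|(I-J_2)Lx\|\}.$$

Extending the method of Halpern [2], Moudafi [3] introduced viscosity approximation for a single nonexpansive mapping.

> **Algorithm 1:** Viscosity algorithm from [3]
>
> $$g_{n+1}=\kappa_n\phi(g_n)+(1-\kappa_n)Sg_n,\qquad \kappa_n\in(0,1).$$

Byrne et al. [4] treated the split null point problem, and Kazmi and Rizvi [5] added the fixed point constraint. Step sizes that avoid $\|L\|$ were developed by López et al. [6], and quasi-nonexpansive split constraints are handled in [7]. Asghar and Abbas [8] recently proposed the following scheme.

> **Algorithm 2:** Algorithm from [8]
>
> Take $\kappa_n,\theta_n,\eta_n,\omega_n,\beta_n\in(0,1)$ with $\kappa_n\to0$ and $\sum\kappa_n=\infty$. Take $\inf\varrho_n(4-\varrho_n)>0$ and $0\le\delta_n\|g_n-g_{n-1}\|\le k_n=o(\kappa_n)$. With $0/0=0$, compute
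> $$a_n=g_n+\delta_n(g_n-g_{n-1}),\qquad b_n=J_1\Big(a_n-\frac{\varrho_n\|(I-J_2)La_n\|^2}{2(\|G(a_n)\|^2+\|H(a_n)\|^2)}G(a_n)\Big),$$
> $$c_n=\theta_na_n+(1-\theta_n)b_n,\qquad d_n=(1-\eta_n)c_n+\eta_nSc_n,$$
> $$e_n=S((1-\omega_n)d_n+\omega_nSd_n),\qquad f_n=S((1-\beta_n)Sd_n+\beta_nSe_n),$$
> $$g_{n+1}=\kappa_n\phi(g_n)+(1-\kappa_n)Sf_n.$$

Theorem 2.1 of [8] states that $g_n\to g'$ when $S$ is nonexpansive. It gives no rate.

**Remark 1.1.** Algorithm 2 has two limitations.

(i) It is slow whenever $v\ne0$. Since $\|Sf_n-g'\|\le\|g_n-g'\|+k_n$, its last line gives
$$\kappa_n\|v\|\le\|g_{n+1}-g'\|+\|g_n-g'\|+k_n.$$
Hence $\sum\|g_n-g'\|=\infty$. This excludes linear convergence and every rate $O(n^{-p})$ with $p>1$.

(ii) Its weights need further restrictions. On $\mathbb R$, let $S=L=I$, $P_2=0$, $\phi\equiv1$ and $\theta_n=1-\kappa_n$, and let $P_1$ be the normal cone of $\{0\}$. Then $\Pi=\{0\}$. However, $g_{n+1}-\frac12=(1-\kappa_n)^2(g_n-\frac12)+o(\kappa_n)$, so $g_n\to\frac12$.

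The closest quantitative results that we know assume an error bound. In Euclidean space, Barros et al. [9] prove the norm error $O(n^{-\gamma/(4-2\gamma)})$ for Halpern iterations under a Hölder error bound of exponent $\gamma$. Related Hilbert space estimates, including $O(n^{-1/2})$ for $\gamma=1$, appear in [10]. For convex minimization, faster rates under growth conditions are known [11, 12], and optimal adaptation to unknown growth has been achieved in several regimes [13, 14]. In our problem there is in general no objective function, and no point of $\Pi$ is available.

We modify Algorithm 2 and obtain strong convergence to the same point $g'$, for a wider class of mappings $S$, with a rate for every consistent problem (Theorem 2.1). The algorithm uses the contraction constant of $\phi$, but nothing about the conditioning of (1.1). Without tuning, it attains the exponent of [9], and it attains a strictly better rate under any growth condition of order $s<2$ (Theorem 3.1). Section 4 proves matching lower bounds for deterministic methods in high dimension.

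Several ingredients are classical. The switching rule is Polyak's [15], and staircase step lengths occur in [12]. Our test combines Haugazeau's projection step [16] with a level constraint as in [17]. Guessing and checking an unknown constant is a standard device; see, for example, [18]. The lower bounds use the resisting oracle of [19], and shift mappings were used for such bounds in [20]. Our contribution is a test and a schedule for which all checks and all wrong guesses together cost only a constant factor, however the conditioning varies with the accuracy.

## 2. Convergence analysis

**Assumption 2.1.** The set $\Pi$ is nonempty. The mapping $S$ is quasi-nonexpansive and $I-S$ is demiclosed at zero. The mapping $\phi:\mathcal Z_1\to\mathcal Z_1$ is a $\mu$-contraction with known $\mu\in[0,1)$.

Put $F=I-\phi$, $\lambda=1/(1-\mu)$ and $\tau_k=2^{-k}$. Let $V(x)$ be a longest vector among
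$$\tfrac12(x-Sx),\qquad H(x),\qquad \frac{\|(I-J_2)Lx\|^2}{\|G(x)\|^2}\,G(x),$$
where the last is zero if $G(x)=0$. Set $r(x)=\|V(x)\|$. Then
$$\langle V(x),x-g'\rangle\ge r(x)^2,\qquad \operatorname{res}(x)\le\max\{2,\|L\|\}\,r(x).\tag{2.1}$$
For the first vector, expand $\|Sx-g'\|^2\le\|x-g'\|^2$. For the second, use Lemma 1.1(1). For the third, use $\langle G(x),x-g'\rangle\ge\|(I-J_2)Lx\|^2$ and $\|G(x)\|\le\|L\|\|(I-J_2)Lx\|$. The former inequality also shows that $G(x)=0$ forces $(I-J_2)Lx=0$.

An *evaluation* is the computation of $V(x)$ and $\phi(x)$ at one point. It uses each of $S,J_1,J_2,L,L^*,\phi$ once. Our method is built from two procedures. The first performs inertial viscosity steps at a fixed tolerance.

> **Algorithm 3:** Descent $\mathsf D(c,\tau,m)$
>
> Set $x_{-1}=x_0=c$. For $i=0,\dots,m-1$, choose any $\delta_i$ with $|\delta_i|\|x_i-x_{i-1}\|\le\tau/m$, and compute
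> $$a_i=x_i+\delta_i(x_i-x_{i-1}),\qquad x_{i+1}=\begin{cases}a_i-V(a_i),& r(a_i)\ge\tau,\\ \kappa_i\phi(a_i)+(1-\kappa_i)a_i,& r(a_i)<\tau.\end{cases}$$
> Here $\kappa_i=\tau/\|F(a_i)\|$, and $\kappa_i=0$ if $F(a_i)=0$. Return $x_m$.

The second procedure checks an integer guess $\ell\ge1$ for the conditioning.

> **Algorithm 4:** Test $\mathsf T(c,\tau,\ell,R)$, where $R\ge\ell\tau$
>
> Set $u=c-\lambda F(c)$ and $x_0=c$. For $i=0,1,\dots$:
>
> 1. With $\inf\emptyset=+\infty$, compute
> $$\rho_i=\inf\{\|x_j-u\|:\ j\le i,\ r(x_j)<\tau,\ \|x_j-c\|\le\ell\tau\},$$
> $$t_i=\max\{r(x_i),\ \|x_i-u\|-\rho_i+\tau\}.$$
> If $t_i<\|x_i-c\|/\ell$, **reject**.
> 2. If $t_i=r(x_i)$, let $\nu_i=V(x_i)/r(x_i)$. Otherwise, let $\nu_i$ be a unit vector with $\langle\nu_i,x_i-u\rangle=\|x_i-u\|$. Put
> $$\mathcal C_i=\{y:\ \langle\nu_i,x_i-y\rangle\ge t_i,\ \ \langle x_i-c,y-x_i\rangle\ge0\}.$$
> 3. If $\mathcal C_i=\emptyset$ or $\operatorname{dist}(c,\mathcal C_i)>R$, **accept**. Otherwise, set $x_{i+1}=P_{\mathcal C_i}c$.

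If $\|x_i-c\|\le\ell\tau$, then $r(x_i)\ge\tau$ or $\rho_i\le\|x_i-u\|$, so $t_i\ge\tau$. Thus rejection is possible only when $\|x_i-c\|>\ell\tau$, and $t_i\ge\tau$ whenever step 2 is reached.

> **Algorithm 5:** Algorithm for solving the SNFPP
>
> Choose $g_0\in\mathcal Z_1$. For $M=1,2,4,\dots$, run the following *epoch*.
>
> Set $c=g_0$, $k=0$, $\ell=1$ and $\sigma=0$. While $\ell\le M$ and $\sigma<10M$, perform a *round*:
>
> 1. Set $b=M/\ell$ and $c'=c$. For $i=k+1,\dots,k+b$, replace $c'$ by $\mathsf D(c',\tau_i,\lceil65\lambda\ell\rceil^2)$.
> 2. Run $\mathsf T(c',\tau_{k+b},\ell,33\lambda M\tau_k)$, and add $\ell$ to $\sigma$.
> 3. If the test accepts, replace $(c,k)$ by $(c',k+b)$. If it rejects, double $\ell$.
>
> The output of the epoch is the final $c$. Let $g_n$ be the output of the last epoch completed within $n$ evaluations in total, with $g_n=g_0$ if there is none.

**Remark 2.1.** The projection onto two half-spaces has a closed form [1], so only a fixed number of vectors is stored. After each step of Algorithm 3, one may also apply the mapping $a_n\mapsto Sf_n$ of Algorithm 2, with arbitrary weights in $[0,1]$ and $\varrho_n\in[0,4]$. That mapping does not increase the distance to $g'$, so the proofs remain valid and the cost changes by a constant factor.

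To state the rate, put $w=2\lambda v$, and let $\mathcal B$ be the closed ball with center $g'+w$ and radius $\|w\|$. By (1.2), $\mathcal B\cap\Pi=\{g'\}$. Define
$$\Delta(x)=\operatorname{dist}(x,\mathcal B),\qquad\Gamma(x)=\max\{r(x),\Delta(x)\}.$$
The *condition numbers* of the problem are
$$A_k=\max\Big\{1,\ \|g_0-g'\|,\ \sup_{x\in\mathcal Z_1}\frac{\|x-g'\|}{\max\{\Gamma(x),\tau_k\}}\Big\},\qquad k\ge0.$$
They are used only in the analysis. By definition,
$$\|x-g'\|\le A_k\max\{\Gamma(x),\tau_k\},\qquad A_k\le A_{k+1}\le2A_k.\tag{2.2}$$
In particular, $A_k\tau_k$ is nonincreasing. We abbreviate $B_k=288\lambda^2A_k$.

**Theorem 2.1.** *Under Assumption 2.1, the sequence $\{g_n\}$ generated by Algorithm 5 converges strongly to the fixed point $g'$ of $P_\Pi\circ\phi$. More precisely, the $A_k$ are finite, $2^{-k}A_k\to0$, and there is an absolute constant $C$ such that, for every $K\ge1$,*
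$$\|g_n-g'\|\le10^4\lambda^3\,2^{-K}A_K\qquad\text{for all}\quad n\ge C\lambda^6\sum_{k=1}^KA_k^2.$$

We divide the proof into five lemmas. They use the function
$$Q(x)=\|x-g'\|^2-2\langle w,x-g'\rangle=\|x-g'-w\|^2-\|w\|^2,$$
which satisfies
$$Q(x)\le\Delta(x)(\Delta(x)+2\|w\|),\qquad \|x-g'\|\le\Delta(x)+2\|w\|.\tag{2.3}$$
The first inequality is an equality when $\Delta(x)>0$.

**Lemma 2.1.** *For every $\varepsilon>0$ there is $\Lambda<\infty$ such that $\|x-g'\|\le\Lambda\Gamma(x)$ whenever $\|x-g'\|\ge\varepsilon$. Consequently, each $A_k$ is finite and $A_k\tau_k\to0$.*

*Proof.* Suppose that $d_i=\|x_i-g'\|\ge\varepsilon$ and $\Gamma(x_i)/d_i\to0$. By (2.3), $d_i\le\Gamma(x_i)+2\|w\|$. Hence $\{d_i\}$ is bounded and $\Gamma(x_i)\to0$.

Pass to a subsequence with $x_i\rightharpoonup\bar x$, so that $Lx_i\rightharpoonup L\bar x$. By (2.1), $\operatorname{res}(x_i)\to0$, and demiclosedness gives $\bar x\in\Pi$. Also $\limsup Q(x_i)\le0$ by (2.3). Therefore (1.2) yields
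$$\limsup d_i^2\le2\langle w,\bar x-g'\rangle\le0,$$
a contradiction.

It follows that $A_k\le\max\{1,\|g_0-g'\|,\Lambda,\varepsilon/\tau_k\}$. Thus $\limsup A_k\tau_k\le\varepsilon$ for every $\varepsilon>0$. $\square$

**Lemma 2.2.** *Let $x,c\in\mathcal Z_1$ and $t\ge0$. Put $d=\|x-g'\|$, $e=\|c-g'\|$ and $u=c-\lambda F(c)$.*

(i) *If $\langle F(x),x-g'\rangle\le t\|F(x)\|$, then $\Delta(x)\le16\lambda t$.*

(ii) *Suppose that $\|x-u\|\le\|g'-u\|+t$. If $d\ge8\lambda e$ or $\|x-c\|\le e/(32\lambda)$, then $\Delta(x)\le36\lambda t$.*

*Proof.* We may assume $\Delta(x)>0$, so $d>0$. The number $\Delta(x)+2\|w\|$ is at least $d$ and at least $2\|w\|$. Hence
$$\Delta(x)(d+2\|w\|)\le2Q(x).\tag{2.4}$$

(i) The mapping $F$ is $\lambda^{-1}$-strongly monotone and $2$-Lipschitz, and $F(g')=-v$. Thus
$$\tfrac14Q(x)\le d^2-\lambda\langle v,x-g'\rangle\le\lambda\langle F(x),x-g'\rangle\le\lambda t(2d+\|v\|)\le2\lambda t(d+2\|w\|).$$
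Now apply (2.4).

(ii) We have $u-g'=z+w/2$, where
$$z=\lambda(\phi(c)-\phi(g'))-(\lambda-1)(c-g').$$
Since $\lambda\mu=\lambda-1$, we get $\langle z,c-g'\rangle\le0$ and $\|z\|\le2\lambda e$. We claim that
$$\langle z,x-g'\rangle\le d^2/4,\qquad\|z\|\le4\lambda d.$$
If $d\ge8\lambda e$, both follow from $\|z\|\le d/4$. If $\|x-c\|\le e/(32\lambda)$, both follow from $d\ge e/2$ and $\langle z,x-g'\rangle\le\langle z,x-c\rangle\le e^2/16$. Consequently,
$$\begin{aligned}\tfrac12Q(x)&\le d^2-\langle w,x-g'\rangle-2\langle z,x-g'\rangle=\|x-u\|^2-\|g'-u\|^2\\&\le t(d+2\|g'-u\|)\le t(d+\|w\|+8\lambda d)\le9\lambda t(d+2\|w\|).\end{aligned}$$
Again (2.4) applies. $\square$

**Lemma 2.3.** *If $c'=\mathsf D(c,\tau_k,m)$, then*
$$\|c'-g'\|^2\le\max\big\{(\|c-g'\|+\tau_k)^2-m\tau_k^2,\ (18\lambda A_k\tau_k)^2\big\}.$$

*Proof.* Write $\tau=\tau_k$ and $E_i=\|x_i-g'\|+(m-i)\tau/m$.

Suppose first that $r(a_i)\ge\tau$ or $\langle F(a_i),a_i-g'\rangle>\tau\|F(a_i)\|$. Expanding the square, and using (2.1) when $r(a_i)\ge\tau$, we obtain
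$$\|x_{i+1}-g'\|^2\le\|a_i-g'\|^2-\tau^2.$$
Since $\|a_i-x_i\|\le\tau/m$, this gives
$$E_{i+1}^2\le\big(\|a_i-g'\|+(m-i-1)\tau/m\big)^2-\tau^2\le E_i^2-\tau^2.$$

In the remaining case, $\Gamma(a_i)\le16\lambda\tau$ by Lemma 2.2(i), and $\|x_{i+1}-a_i\|\le\tau$. By (2.2), $E_{i+1}\le16\lambda A_k\tau+2\tau\le18\lambda A_k\tau$.

Thus $E_{i+1}^2\le\max\{E_i^2-\tau^2,(18\lambda A_k\tau)^2\}$ for all $i$, and induction completes the proof. $\square$

**Lemma 2.4.** *Consider $\mathsf T(c,\tau,\ell,R)$ with $\tau=\tau_k$, and put $e=\|c-g'\|$.*

(i) *The test stops after at most $\ell^2\big(2+2\log_2(R/(\ell\tau))\big)$ evaluations.*

(ii) *If it accepts and $e\le R$, then $e\le\max\{32\lambda\ell,\,72\lambda A_k\}\,\tau$.*

(iii) *If $e\le18\lambda A_k\tau$ and $\ell\ge B_k$, then it accepts.*

*Proof.* (i) Since $x_{i+1}\in\mathcal C_i$,
$$\|x_{i+1}-c\|^2\ge\|x_i-c\|^2+t_i^2\ge\|x_i-c\|^2+\max\{\tau^2,\|x_i-c\|^2/\ell^2\}.$$
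Hence $\|x_i-c\|^2$ reaches $\ell^2\tau^2$ within $\ell^2$ steps, and then at least doubles every $\ell^2$ steps. It never exceeds $R^2$, which gives the bound.

For the other parts we need the following implication:
$$\|g'-u\|\le\rho_i-\tau\quad\Longrightarrow\quad g'\in\mathcal C_j\ \text{ for every }j\le i\text{ for which }\mathcal C_j\text{ is formed}.\tag{2.5}$$
We prove it by induction on $j$. If $t_j=r(x_j)$, the first inequality defining $\mathcal C_j$ holds at $g'$ by (2.1). Otherwise, since $\rho_j\ge\rho_i$,
$$\langle\nu_j,x_j-g'\rangle\ge\|x_j-u\|-\|g'-u\|\ge t_j.$$
The second inequality is trivial for $j=0$. For $j>0$, it follows from $x_j=P_{\mathcal C_{j-1}}c$ and $g'\in\mathcal C_{j-1}$.

(ii) Let the test accept at step $i$. Since $e\le R$, we have $g'\notin\mathcal C_i$. By (2.5), $\rho_i<\|g'-u\|+\tau$. Thus some $x_j$ satisfies
$$r(x_j)<\tau,\qquad\|x_j-c\|\le\ell\tau,\qquad\|x_j-u\|\le\|g'-u\|+\tau.$$
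If $e>32\lambda\ell\tau$, then Lemma 2.2(ii) gives $\Gamma(x_j)\le36\lambda\tau$. By (2.2), $e\le2\|x_j-g'\|\le72\lambda A_k\tau$.

(iii) It suffices to exclude rejection at a point with $\|x_i-c\|>\ell\tau$. The hypotheses give $\ell\tau\ge16\lambda e$, so
$$\|x_i-g'\|\ge\|x_i-c\|/2\ge8\lambda e.$$
Moreover, $g'\notin\mathcal C_{i-1}$, because $x_i$ is the point of $\mathcal C_{i-1}$ nearest to $c$. By (2.5), $\rho_i-\tau<\|g'-u\|$, and hence $\|x_i-u\|\le\|g'-u\|+t_i$. Lemma 2.2(ii) gives $\Gamma(x_i)\le36\lambda t_i$. Therefore
$$\|x_i-c\|\le2A_k\max\{36\lambda t_i,\tau\}\le\ell\max\{t_i,\tau\}.$$
As $\|x_i-c\|>\ell\tau$, we obtain $t_i\ge\|x_i-c\|/\ell$, and the test does not reject. $\square$

**Lemma 2.5.** *An epoch uses at most $48400\lambda^2M^2$ evaluations. If $K\ge1$ and $M^2\ge\sum_{i=1}^KB_i^2$, its output lies within $33\lambda B_K\tau_K$ of $g'$.*

*Proof.* By Lemma 2.4(i), a round uses at most
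$$b(66\lambda\ell)^2+\ell^2\big(2+2\log_2(33\lambda b2^b)\big)\le4400\lambda^2\ell^2b=4400\lambda^2\ell M$$
evaluations. The final value of $\sigma$ is less than $11M$, which proves the first statement.

For the second, note that $B_K\le M$. Call the state $(c,k)$ *good* if $\|c-g'\|\le32\lambda B_k\tau_k$. The initial state is good. Suppose that $c'$ is obtained from a good state by successive descents with tolerances $\tau_{k+1},\tau_{k+2},\dots$. Since $A_i\tau_i$ is nonincreasing and $\sum_{i>k}\tau_i=\tau_k$, Lemma 2.3 gives
$$\|c'-g'\|\le32\lambda B_k\tau_k+\tau_k\le33\lambda B_k\tau_k.\tag{2.6}$$

*Step 1: a single round.* Let a round start from a good state with $k<K$.

Suppose that $\ell\ge B_{k+b}$. For $k<i\le k+b$, assume that the error before the descent with tolerance $\tau_i$ is at most $32\lambda B_{i-1}\tau_{i-1}\le64\lambda\ell\tau_i$. By Lemma 2.3, the error after it is at most $18\lambda A_i\tau_i\le32\lambda B_i\tau_i$. Induction gives $\|c'-g'\|\le18\lambda A_{k+b}\tau_{k+b}$. By Lemma 2.4(iii), the test accepts, and the new state is good.

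Suppose that $\ell<B_{k+b}$. By (2.6), $\|c'-g'\|\le33\lambda M\tau_k$, which is the radius used in the test. If the test accepts, Lemma 2.4(ii) shows that the new state is good. If it rejects, $(c,k)$ is unchanged.

Thus all states are good, up to and including the first one with $k\ge K$. Moreover, rejection in a round starting at $k<K$ implies
$$B_{k+b}>\ell.\tag{2.7}$$

*Step 2: the epoch reaches $k\ge K$.* Suppose that it ends with $k<K$. A round with $\ell=M$ has $b=1$ and $B_{k+1}\le M$, so it is not rejected. Hence $\ell\le M$ throughout, and the epoch must have ended with $\sigma\ge10M$.

Fix a value of $\ell$ that was used. The rounds with this value start at levels $k_0,k_0+b,k_0+2b,\dots$, and all but possibly the last are accepted. We have $B_{k_0+2b}>\ell/2$. This is trivial for $\ell=1$, and otherwise it is (2.7) for the preceding round.

Discard the first two and the last of these rounds. Each remaining round advances from some $k\ge k_0+2b$ to $k+b<K$, so
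$$\ell M=\ell^2b\le4\sum_{i=k+1}^{k+b}B_i^2.$$
Distinct accepted rounds cover disjoint sets of levels. Hence the remaining rounds, over all $\ell$, contribute at most $4M^{-1}\sum_{i=1}^KB_i^2\le4M$ to $\sigma$. The discarded rounds contribute at most $3(1+2+4+\dots+M)<6M$. Thus $\sigma<10M$, a contradiction.

*Step 3: the output.* The first state with $k\ge K$ is good, and the output is obtained from it by successive descents. By (2.6), its error is at most $33\lambda B_k\tau_k\le33\lambda B_K\tau_K$. $\square$

*Proof of Theorem 2.1.* Let $M_0$ be the least power of two with $M_0^2\ge\sum_{k=1}^KB_k^2$. Then $M_0^2\le4\cdot288^2\lambda^4\sum_{k=1}^KA_k^2$. By Lemma 2.5, the epochs with $M\le M_0$ together use at most $C\lambda^6\sum_{k=1}^KA_k^2$ evaluations, with $C$ absolute. From then on, $g_n$ is the output of an epoch with $M\ge M_0$, so
$$\|g_n-g'\|\le33\cdot288\,\lambda^3A_K\tau_K\le10^4\lambda^3\,2^{-K}A_K.$$
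The right side tends to zero as $K\to\infty$ by Lemma 2.1. $\square$

## 3. Applications

### 3.1. Problems with an error bound

Let $0<\gamma\le1\le s\le2$ and $c_1,c_2,R_0>0$. Consider the conditions
$$\operatorname{dist}(x,\Pi)\le c_1\operatorname{res}(x)^\gamma\qquad\text{if }\|x-g'\|\le R_0,\tag{E}$$
$$\langle v,g'-y\rangle+\|y-g'\|^2\ge c_2\|y-g'\|^s\qquad\text{if }y\in\Pi,\ \|y-g'\|\le R_0.\tag{G}$$
By (1.2), condition (G) always holds with $s=2$. It holds with $s=1$ if, for example, $\Pi$ is a singleton.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\{g_n\}$ be generated by Algorithm 5.*

(i) *If (E) and (G) hold with $s>\gamma$, then $\|g_n-g'\|=O\big(n^{-\gamma/(2(s-\gamma))}\big)$.*

(ii) *If (E) and (G) hold with $s=\gamma=1$, or if $v=0$, then $\|g_n-g'\|=O(q^n)$ for some $q<1$.*

*Proof.* Assume (E) and (G), and let $C$ denote constants independent of $x$ and $k$. Let $\|x-g'\|\le R_0$ and $y=P_\Pi x$. The numbers $\Gamma(x)$, $\Delta(y)$ and $\|y-g'\|$ are at most $R_0$. By (E) and (2.1), $\|x-y\|\le C\Gamma(x)^\gamma$, and therefore $\Delta(y)\le C\Gamma(x)^\gamma$. By (G), (1.2) and (2.3),
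$$c_2\|y-g'\|^s\le\|y-g'\|^2+4\lambda\langle v,g'-y\rangle=Q(y)\le C\Gamma(x)^\gamma.$$
Thus $\|x-g'\|\le C\Gamma(x)^{\gamma/s}$. For $\|x-g'\|>R_0$, Lemma 2.1 gives $\|x-g'\|\le\Lambda\Gamma(x)$. Together these yield $A_k\le C2^{k(1-\gamma/s)}$.

If $s>\gamma$, Theorem 2.1 gives error $O(2^{-K\gamma/s})$ after $O(4^{K(1-\gamma/s)})$ evaluations, which proves (i). If $s=\gamma=1$, the $A_k$ are bounded. They are also bounded if $v=0$, since then $\Delta(x)=\|x-g'\|$. In both cases, the error is $O(2^{-K})$ after $O(K)$ evaluations. $\square$

**Remark 3.1.** For $s=2$, the exponent in (i) is that of [9], and for $s<2$ it is strictly larger. If $v\neq0$ and $s<3\gamma/2$, Remark 1.1 shows that no admissible choice of parameters lets Algorithm 2 attain our rate.

If $R_0\ge4\|w\|$, one may take $\Lambda=2$ in the proof, by (2.3). The constants then depend only on $\mu,\gamma,s,c_1,c_2,R_0$ and on upper bounds for $\|L\|$ and $\|g_0-g'\|$.

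### 3.2. Split feasibility and split minimization fixed point problems

Let $\psi_i$ be proper, convex and lower semicontinuous on $\mathcal Z_i$. The split minimization fixed point problem asks for $x=Sx$ with $x\in\arg\min\psi_1$ and $Lx\in\arg\min\psi_2$. This is (1.1) with $P_i=\partial\psi_i$, so the $J_i$ are proximal mappings.

If $\psi_i$ is the indicator function of a nonempty closed convex set $\mathcal Y_i$, then $J_i=P_{\mathcal Y_i}$, and we obtain the split feasibility fixed point problem. Theorems 2.1 and 3.1 apply to both problems under their stated hypotheses.

**Theorem 3.2.** *Consider the split feasibility fixed point problem in finite dimension under Assumption 2.1, with $\mathcal Y_1,\mathcal Y_2$ polyhedral and $S$ affine. Then Algorithm 5 has error $O(n^{-1/2})$. If $g'$ is the only maximizer of $\langle v,\cdot\rangle$ on $\Pi$, the error is $O(q^n)$ for some $q<1$.*

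*Proof.* By Hoffman's theorem [21], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For $\Pi$, each violation is at most a constant times $\operatorname{res}(x)$. Hence (E) holds with $\gamma=1$.

Near $g'$, the set $\Pi-g'$ coincides with a closed cone. Under the additional hypothesis, $\langle v,\cdot\rangle$ is negative on the compact set of unit vectors of this cone, so (G) holds with $s=1$. Apply Theorem 3.1. $\square$

## 4. Lower bounds

In this section, $L=I$, $P_2=0$, $\phi\equiv g_0$, and $P_1$ is the normal cone of a polytope $\mathcal Y$. Thus $J_1=P_{\mathcal Y}$ for every $\chi_1$.

A *deterministic method with $n$ queries* knows $g_0,\phi,L,P_2$. It chooses $n$ points $z$, each as an arbitrary function of the earlier answers, and receives $Sz$ and $J_1z$ at each. It then returns a point $\hat g$. In our examples $S$ is nonexpansive, so
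$$\|P_{\mathcal Y}z-SP_{\mathcal Y}z\|\le\|z-Sz\|+2\|z-P_{\mathcal Y}z\|.\tag{4.1}$$

We work in $\mathcal Z_1=\mathbb R^{2N}\times\mathbb R^{N'}$ and denote the first component of $z$ by $x$. For an orthonormal system $e_1,\dots,e_N$ in $\mathbb R^{2N}$, we write $x_i=\langle x,e_i\rangle$. The next lemma is the usual resisting oracle argument [19].

**Lemma 4.1.** *Let a pair $(S,\mathcal Y)$ be assigned to each such system. Suppose that $Sz$ and $P_{\mathcal Y}z$ are determined by $z,e_1,\dots,e_j$ whenever $x_j=\dots=x_N=0$. Then, for each deterministic method with $n<N$ queries, there is a system for which the first component of $\hat g$ is orthogonal to $e_{n+1},\dots,e_N$.*

*Proof.* On receiving query $j$, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the first components of queries $1,\dots,j$. All later vectors will also be orthogonal to these components, so the answer is already determined. At the end, complete the system with vectors orthogonal to the first components of all queries and of $\hat g$. This is possible because $N+n+1\le2N$. $\square$

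By (2.2), the following theorem covers every possible growth of the condition numbers.

**Theorem 4.1.** *Let $1\le\alpha_k\le\alpha_{k+1}\le2\alpha_k$ for $k\ge1$, let $K\ge1$, and let $n\le\frac38\sum_{k=1}^K\alpha_k^2$. There is a Euclidean space in which every deterministic method with $n$ queries has error*
$$\|\hat g-g'\|\ge2^{-K}\alpha_K/\sqrt2$$
*on some consistent SNFPP with $S$ nonexpansive and $A_k\le13\alpha_k$ for all $k\ge1$.*

*Proof.* Put $m_k=\lfloor\alpha_k^2-\alpha_{k+1}^2/4\rfloor+1$ for $k<K$, and $m_K=\lfloor\alpha_K^2\rfloor+1$. Let $N=\sum_{k=1}^Km_k$. Then $1\le m_k\le2\alpha_k^2$ and $N\ge\frac34\sum_{k=1}^K\alpha_k^2\ge2n$. Telescoping gives
$$\sum_{k=l}^Km_k\tau_k^2\le\big(\alpha_l^2+\tfrac43\big)\tau_l^2\le3\alpha_l^2\tau_l^2\qquad(1\le l\le K).\tag{4.2}$$

Divide $\{1,\dots,N\}$ into consecutive blocks of lengths $m_1,\dots,m_K$, and put $q_i=2^{-1/m_k}$ for $i$ in block $k$. Let $\xi_1=1$ and $\xi_{i+1}=q_i\xi_i$. For $i$ in block $k$, we have $\tau_k\le\xi_i\le2\tau_k$. By concavity of $t\mapsto1-4^{-t}$, we also have
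$$1-q_i^2\ge\frac3{4m_k}\ge\frac1{4\alpha_k^2}.\tag{4.3}$$
Take $N'=N$, $g_0=0$ and
$$Sz=\Big(e_1+\sum_{i<N}q_ix_ie_{i+1},\ \big(\sqrt{1-q_i^2}\,(x_i-\xi_i)\big)_{i\le N}\Big),\qquad \mathcal Y=\Big\{\Big(\sum_ix_ie_i,\,0\Big):0\le x_i\le\xi_i\Big\}.$$
By Bessel's inequality, $S$ is nonexpansive. Its only fixed point is $g'=(\sum\xi_ie_i,0)$, which lies in $\mathcal Y$. By (4.2), $\|g'\|\le2\alpha_1$.

Let $z\in\mathcal Y$ and $l\ge1$. Bound the coordinates of $z-g'$ in blocks $k<l$ by (4.3) and the second component of $z-Sz$. Bound the other coordinates by $|x_i-\xi_i|\le\xi_i$ and (4.2). This gives
$$\|z-g'\|\le2\alpha_l\|z-Sz\|+4\alpha_l\tau_l.$$
For arbitrary $z$, the right side of (4.1) is at most $4r(z)$. Hence
$$\|z-g'\|\le r(z)+8\alpha_lr(z)+4\alpha_l\tau_l\le13\alpha_l\max\{r(z),\tau_l\},$$
and so $A_l\le13\alpha_l$.

Lemma 4.1 applies to these formulas. For a suitable system, at least $N/2\ge\alpha_K^2/2$ coordinates of $\hat g$ vanish, whereas the corresponding coordinates of $g'$ are at least $\tau_K$. $\square$

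The exponent in Theorem 3.1(i) is also sharp for each pair $(\gamma,s)$.

**Theorem 4.2.** *Let $0<\gamma\le1\le s\le2$, $s>\gamma$ and $n\ge1$. In $\mathbb R^{4n+2}$, every deterministic method with $n$ queries has error*
$$\|\hat g-g'\|\ge(2n)^{-\gamma/(2(s-\gamma))}/\sqrt2$$
*on some consistent SNFPP with $S$ nonexpansive, $\mu=0$ and $\|g_0-g'\|\le\sqrt2$, for which (E) and (G) hold with $c_1=R_0=12$ and $c_2=1/6$.*

*Proof.* Put $N=2n$, $\varepsilon=N^{-\gamma/(2(s-\gamma))}$, $h=\varepsilon/\sqrt N$ and $a=2h^{\gamma-1}$. Then $h^\gamma=\varepsilon^s$ and $ah=2\varepsilon^s$. Write $z=(x,y,t)\in\mathbb R^{2N}\times\mathbb R\times\mathbb R$.

Let $T_i$ replace $(y,x_i)$ by $(\min\{y,x_i\},\max\{y,x_i\})$ and leave all other components unchanged. Then $T_i=2P-I$, where $P$ projects onto the half-space $\{y\le x_i\}$, so $T_i$ is nonexpansive. Define
$$S=T_N\cdots T_1,\qquad\mathcal Y=\Big\{\Big(\sum_ix_ie_i,\,y,\,ay\Big):x_i,y\in[0,h]\Big\},\qquad g_0=(0,h,ah+1).$$
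The $y$-component of $Sz$ is $\min\{y,x_1,\dots,x_N\}$. Therefore $\Pi=\{z\in\mathcal Y:y\le\min_ix_i\}$.

Let $p=(h\sum e_i,h,ah)\in\Pi$. For $z\in\Pi$, write $y=(1-\theta)h$ with $\theta\in[0,1]$. Then $0\le h-x_i\le\theta h$, and so
$$\langle g_0-p,p-z\rangle\ge\theta(ah-Nh^2)\ge\theta\varepsilon^s,\qquad\|z-p\|^2\le\theta^2h^2(N+1+a^2)\le6\theta^2\varepsilon^2.$$
Thus $g'=p$, condition (G) holds with $c_2=1/6$, and $\|g_0-g'\|^2=1+\varepsilon^2\le2$.

For $z\in\mathcal Y$, put $\zeta=\max\{0,y-\min_ix_i\}\le\min\{h,\|z-Sz\|\}$. The point $(x,y-\zeta,t-a\zeta)$ lies in $\Pi$, so $\operatorname{dist}(z,\Pi)\le(1+a)\zeta\le3\zeta^\gamma$. By (4.1), every $z$ satisfies
$$\operatorname{dist}(z,\Pi)\le\operatorname{res}(z)+9\operatorname{res}(z)^\gamma.$$
This proves (E) when $\operatorname{res}(z)\le1$. When $\operatorname{res}(z)>1$, it follows from $\|z-g'\|\le12$.

If $x_j=\dots=x_N=0$, the $y$-component is nonpositive after $T_j$ has acted, so $T_{j+1},\dots,T_N$ change nothing. Also, $P_{\mathcal Y}z$ does not involve $e_j,\dots,e_N$. Hence Lemma 4.1 gives a system with $\|\hat g-g'\|\ge h\sqrt n=\varepsilon/\sqrt2$. $\square$

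In these examples $R_0\ge4\|w\|$. By Remark 3.1, the upper bound of Theorem 3.1(i) therefore holds uniformly over them.

## 5. Conclusions and future directions

For consistent split null fixed point problems with a known contraction constant, Algorithm 5 converges strongly to the viscosity solution, with an error estimate that needs no regularity assumption. The same algorithm is worst-case optimal for every admissible growth of the condition numbers. Optimality here is among deterministic methods in high dimension, up to factors depending only on $\mu$ in the error and the number of evaluations.

The constants are large, and we make no claim about practical speed. It remains to determine the best dependence on $\mu$, whether knowledge of $\mu$ can be dropped without loss, and whether randomized methods obey the same lower bounds.

## References

1. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
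2. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
3. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
4. C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, *J. Nonlinear Convex Anal.*, **13** (2012), 759–775.
5. K. R. Kazmi, S. H. Rizvi, An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping, *Optim. Lett.*, **8** (2014), 1113–1124.
6. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
7. A. Cegielski, A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem, arXiv:1908.07398.
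8. M. W. Asghar, M. Abbas, Inertial viscosity type algorithm for solution of split null fixed point problem with applications, AIMS Press, 2026.
9. P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.
10. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.
11. J.-L. Goffin, On convergence rates of subgradient optimization methods, *Math. Program.*, **13** (1977), 329–347.
12. P. R. Johnstone, P. Moulin, Faster subgradient methods for functions with Hölderian growth, arXiv:1704.00196.
13. Y. Wu, B. Grimmer, A parameter-free restart scheme without logarithmic overheads in sublinear regimes, arXiv:2605.30502.
14. L. Jiang, K. Tang, Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878.
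15. B. T. Polyak, A general method for solving extremal problems, *Soviet Math. Dokl.*, **8** (1967), 593–597.
16. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thesis, Université de Paris, 1968.
17. C. Lemaréchal, A. Nemirovskii, Y. Nesterov, New variants of bundle methods, *Math. Program.*, **69** (1995), 111–147.
18. G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.
19. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
20. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, In: *Proceedings of the 39th International Conference on Machine Learning*, 2022.
21. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263–265.
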